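# Identification of Stable Factors in High-Dimensional Factor Models with Structural Breaks

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the loadings of a factor model break, how many factors are affected, and which ones? For orthonormal factors, this paper studies what the regime covariance matrices of the common component reveal about this question. With one break, an eigenvalue count gives the largest possible number of stable factors, but these factors are generically not identified if the loading space stays the same. Further breaks can identify them. If the number of factors is constant, a strict majority is stable, and every other factor changes at least twice, then the span of the stable loadings is generically identified, and singular value decompositions recover it. If $k\ge1$ factors are stable and the other $s\ge1$ change at each of $K$ breaks within a fixed loading space, generic identification holds if and only if $K\ge2$ and $K(k+1)>2s$. For strong factors and sufficiently accurate break dates, we provide consistent estimators.

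JEL Classification: C13, C33, C38

Keywords: Global Identification, Latent Factor Model, Procrustes Rotation, Stability Restrictions, Structural Break

## 1 Introduction

Accounts of structural change in large macroeconomic panels are usually phrased in terms of individual factors. A crisis is said to have altered the transmission of a financial factor while leaving that of real factors intact. Such accounts raise several econometric questions. How many factors must have changed their loadings to explain the data? Can the data tell which factors these are? When a new factor appears, is there evidence that anything happened to the old ones?

Cheng, Liao, and Schorfheide (2016), henceforth CLS, estimate the change in the loading matrix with a group-LASSO penalty on its columns. Their procedure determines whether a break occurred and how many factors there are on either side of it. They note that their assumptions let some structural factors keep their loadings while others change, but they do not try to find these factors. The obstacle is that the factors can be rotated separately in each regime, and the number of columns that change depends on the rotations. The Procrustes rotation used by CLS can overstate this number. It can also attribute a change to an old factor when the only event was the arrival of a new one.

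The main contribution of this paper is a theory of global identification for the stable factors. It imposes no zero or sign restrictions, and it covers breaks that leave the loading space unchanged. There are four sets of results.

First, for one break we obtain the largest possible number of stable factors in closed form and characterize when the corresponding loadings are unique.

Second, for any number of breaks we give a rank condition for identification: stable factors must outnumber unstable ones in every subsystem of the model. With a constant number of factors, the condition holds generically if a strict majority is stable and every other factor changes at least twice. Different factors may change at different dates.

Third, when all unstable factors change at every break, we find a necessary and sufficient condition for generic identification. In particular, with a fixed loading space one break does not suffice, and two breaks suffice exactly when at least half of the factors are stable.

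Fourth, if the factors are known to change one at a time and there are at least two breaks, then every factor that changes is generically identified up to sign.

Finding the largest set of stable factors is NP-hard in general. Under the rank condition and one further full-rank requirement, it reduces to a short sequence of singular value decompositions. The resulting estimator converges at the usual principal components rate, whatever the relative size of $N$ and $T$.

As in the normalized model of CLS, the factors are orthonormal in every regime, so a change in the variance of a factor counts as a change in its loadings. One result allows a common volatility shift in the stable factors. We use only contemporaneous second moments, and the estimation theory assumes fixed numbers of breaks and of strong factors. The paper contains no simulations or empirical application.

Our work is related to three literatures. The first concerns breaks in factor models. Baltagi, Kao, and Wang (2021) and Duan, Bai, and Han (2026) estimate multiple break dates, and the latter classify breaks by the ranks of adjacent loading matrices. Koo, Wong, and Zhong (2023) and Düker and Pipiras (2024) test whether a break moves the loading space. These methods do not separate stable from unstable factors inside a loading space that stays fixed.

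The second literature uses regime changes for identification, following Rigobon (2003) and Magnusson and Mavroeidis (2014). Bacchiocchi and Fanelli (2015) and Bacchiocchi and Kitagawa (2024) give rank conditions for the local identification of structural VARs under stability restrictions. Our conditions are global, and the distinction matters. In the setting of Theorem 4, when there are exactly as many equations as unknowns, the truth is generically isolated but not unique.

The third literature studies subspaces on which several quadratic forms vanish, and we borrow tools from it. Stationary subspace analysis (von Bünau, Meinecke, Király, and Müller (2009)) looks for combinations of the observables whose distribution is constant. Sundararajan, Pipiras, and Pourahmadi (2021) use eigenvalue sign counts in that problem, and Király and Larsen (2014) derive a generic identifiability bound. Stable factors are different objects, since they can exist when no combination of the observables is stationary. However, Lemma 1 leads to the same type of equations, now in inverse covariance matrices. After this reduction, the sufficiency part of Theorem 4 is the count of Király and Larsen, and the surjectivity count in its converse follows Debarre and Manivel (1998). To the best of our knowledge, the rank condition, the majority rule for arbitrary timing, the extension to moving loading spaces, and the converse over the reals at the boundary are new. Other borrowed ideas are credited where they are used.

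Section 2 sets out the model, and Section 3 contains the identification results. Section 4 describes the estimators, and Section 5 gives their large-sample properties. Section 6 concludes. Proofs are collected in the Appendix.

## 2 A Factor Model with Stable and Unstable Factors

### 2.1 The Data Generating Process

The panel consists of $X_t\in\mathbb R^N$ for $t=1,\dots,T$. There are $K\ge1$ breaks at dates $T_1<\dots<T_K$, and we set $T_0=0$ and $T_{K+1}=T$. In regime $j=0,\dots,K$,

$$X_t=\Lambda_jF_t+e_t,\qquad \mathbb E[F_tF_t']=I_{r_j},\qquad T_j<t\le T_{j+1},\tag{2.1}$$

where $\Lambda_j\in\mathbb R^{N\times r_j}$ has full column rank. The first $k$ factors are stable:

$$\Lambda_j=(S^0,L_j),\qquad S^0\in\mathbb R^{N\times k}.\tag{2.2}$$

The remaining factors, including any that appear or disappear, are called unstable. The object of interest is $U^0=\operatorname{col}(S^0)$, the column space of the stable loadings.

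If the number of factors and their covariance matrix are constant, orthonormality is only a normalization. Replacing the stable factors by their residuals from a regression on the unstable ones, and standardizing both groups, leaves $U^0$ unchanged. Otherwise orthonormality is a restriction.

### 2.2 Observationally Equivalent Structures

The reduced form consists of the matrices $A_j=\Lambda_j\Lambda_j'$. They determine each $\Lambda_j$ up to its own orthogonal rotation. If the factors are i.i.d. Gaussian and independent of the errors, these rotations leave the entire distribution of the data unchanged.

A matrix $S$ is *admissible* if, for every $j$, it forms the leading columns of $\Lambda_jQ_j$ for some orthogonal $Q_j$. A subspace is admissible if it is the column space of an admissible matrix. Let $k^*$ be the largest dimension of an admissible subspace. Define

$$V=\bigcap_{j=0}^K\operatorname{col}(\Lambda_j),\qquad g_j(u,v)=u'A_j^+v,\tag{2.3}$$

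where $A_j^+$ is the Moore–Penrose inverse.

**Lemma 1** *A subspace $U$ is admissible if and only if $U\subseteq V$ and $g_0=g_1=\dots=g_K$ on $U\times U$. In that case $U$ determines the admissible matrix up to a rotation.*

Every subspace of an admissible space is admissible. Thus the data can bound the number of stable factors only from above, and $k^*$ is the sharp bound.

We say that $U^0$ is *identified* if it is the only admissible subspace of dimension $k$ or more. For $k\ge1$, this is the same as being the only one of dimension exactly $k$. It therefore makes no difference whether the researcher knows $k$ or selects the structure with the most stable factors. Identification of $U^0$ gives $S^0S^{0\prime}$ and every $L_jL_j'$, and hence each series' variance decomposition between the two groups of factors. If either group has a single member, its loadings are identified up to sign.

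## 3 Identification

### 3.1 One Break

Let $n_+$ and $n_-$ be the numbers of positive and negative eigenvalues of $A_1-A_0$. Let $m=\operatorname{rank}(\Lambda_0,\Lambda_1)$ be the number of factors found when the break is ignored.

**Theorem 1** *Suppose $K=1$. Then,*

(a) *Number of stable factors: $k^*=\min(r_0-n_-,\;r_1-n_+)$;*

(b) *Uniqueness: there is only one admissible subspace of dimension $k^*$ if and only if $k^*=m-n_+-n_-$.*

Because $A_1-A_0=L_1L_1'-L_0L_0'$, part (a) gives $k^*=k$ whenever $(L_0,L_1)$ has full column rank. In that case part (b) says that $U^0$ is identified if and only if $(S^0,L_0,L_1)$ also has full column rank. Counting the stable factors thus requires less than finding them.

For an example, let $\Lambda_0=\Theta$ and $\Lambda_1=\Theta\operatorname{diag}(2,1/2)$, where $\Theta'\Theta=NI_2$. The Procrustes rotation is the identity, and both columns change. Yet $n_+=n_-=1$, and the same reduced form is generated by

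$$\Lambda_0Q_0=\frac{\Theta}{\sqrt5}\begin{pmatrix}2&1\\1&-2\end{pmatrix},\qquad \Lambda_1Q_1=\frac{\Theta}{\sqrt5}\begin{pmatrix}2&4\\1&-1/2\end{pmatrix},$$

in which the first factor is stable. Reversing the sign of both second rows gives a different stable factor.

Theorem 1 also covers the type-2 instability of CLS, in which $r_1>r_0$. New factors alone can explain the break if and only if $A_1-A_0$ is positive semidefinite of rank $r_1-r_0$. The decomposition in Section 7.3 of CLS does not check this. If $\Lambda_0=\lambda$ and $\Lambda_1=(\lambda,\gamma)$, it assigns to the old factor the post-break loadings

$$\frac{(\lambda'\lambda)\lambda+(\lambda'\gamma)\gamma}{\sqrt{(\lambda'\lambda)^2+(\lambda'\gamma)^2}}.$$

It therefore reports a change in the old loadings whenever $\lambda'\gamma\ne0$, although none occurred.

### 3.2 A Rank Condition for Several Breaks

Call a subspace $Z$ a *subsystem* if

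$$Z=(Z\cap U^0)\oplus\big(Z\cap\operatorname{col}(L_j)\big)\quad\text{for every }j.$$

After rotations within the two groups, a subsystem is spanned in every regime by the loadings of $k(Z)=\dim(Z\cap U^0)$ stable factors and $s(Z)=\dim Z-k(Z)$ unstable factors.

**Assumption M.** Every subsystem with $s(Z)\ge1$ has $k(Z)>s(Z)$. □

The assumption is stated in terms of the structure, but it can be checked from the reduced form. For a subspace $P\subseteq V$, let

$$P^\circ=\{v\in V:\ g_j(u,v)=g_0(u,v)\text{ for all }u\in P\text{ and all }j\},\qquad f(P)=\dim P+\dim P^\circ.$$

By Lemma 1, $P$ is admissible exactly when $P\subseteq P^\circ$.

**Theorem 2** *For any $K\ge1$,*

(a) *Partial identification: $f$ has a maximizer $U_*$ that is contained in every other maximizer. It is admissible, and every admissible $U$ of dimension $k^*$ satisfies $U_*\subseteq U\subseteq U_*^\circ$;*

(b) *Rank condition: Assumption M holds if and only if $U^0$ is the only maximizer of $f$. In that case $U^0=U_*$ is identified.*

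Part (a) needs no condition on the breaks. It finds loadings that are stable in every structure with the largest number of stable factors. The argument is a linear-algebra counterpart of the persistency theorem of Nemhauser and Trotter (1975) for graphs. The maximizers of $f$ are known in algebraic complexity as shrunk subspaces; see Ivanyos, Karpinski, Qiao, and Santha (2015).

The rank condition also allows the stable factors to undergo a common change in volatility.

**Corollary 1** *Suppose $\Lambda_j=(c_jS^0,L_j)$ with $c_0=1$ and $c_j>0$, that $k\ge1$, and that Assumption M holds. Let $\Lambda_jQ_j=(\tilde c_jS,\tilde L_j)$ be another structure of this form in which $S$ has at least $k$ columns. Then $\operatorname{col}(S)=U^0$ and $\tilde c_j=c_j$ for all $j$.*

### 3.3 Generic Identification

Suppose now that every regime has $k\ge1$ stable and $s\ge1$ unstable factors, and let $r=k+s$. All loadings lie in a fixed space $\mathcal E\supseteq U^0$ of dimension $r+d$. If $d=0$, the loading space never changes. Larger values of $d$ give it room to move.

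Fix $S^0$ and a timing pattern, which specifies the columns of $L_{j-1}$ that are replaced at break $j$. The free parameters are the columns of $L_0$ and the replacement vectors, each ranging over $\mathcal E$. A property holds *generically* if it holds outside a Lebesgue null set of these parameters. The researcher need not know the pattern.

**Theorem 3** *Suppose $k>s$ and every unstable factor changes at two or more breaks. Then, for every $d\ge0$, Assumption M holds generically, and hence $U^0$ is generically identified.*

When the unstable factors all change together, the exact boundary can be found.

**Theorem 4** *Suppose every unstable factor changes at each of the $K$ breaks. Then $U^0$ is generically identified if*

$$K=1\ \text{ and }\ s\le d,\qquad\text{or}\qquad K\ge2\ \text{ and }\ 2s<K(k+1+2d).\tag{3.1}$$

*In all other cases it is generically not identified.*

Consider $d=0$. One break does not identify the stable factors, however large their majority. Two breaks identify them if and only if $k\ge s$. Hence the requirement of two changes in Theorem 3 cannot be dropped, and its majority requirement could at most be relaxed to allow a tie. A minority of stable factors needs more breaks. For instance, a single stable factor among $r$ is generically identified if and only if $K\ge r$.

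When $K\ge2$ and $2s=K(k+1+2d)$, there are as many equations as unknowns. The proof shows that the true solution is then generically isolated, but that a second real solution exists.

### 3.4 Factors That Change One at a Time

The preceding results separate two groups of factors. Individual factors can be identified if each break is known to affect only one of them. Here no factor needs to be stable throughout, and all $r$ initial loading vectors are free parameters in $\mathcal E$.

**Theorem 5** *Suppose $r\ge2$, $K\ge2$, $d\ge0$, and exactly one column of the loading matrix is replaced at each break. Generically, the following holds for all orthogonal $Q_0,\dots,Q_K$ such that consecutive matrices $\Lambda_jQ_j$ differ in only one column:*

(a) *In every regime, the loading vector of each factor that changes at some break is, up to sign, a column of $\Lambda_jQ_j$;*

(b) *If at least $r-1$ factors change, every $Q_j$ is a signed permutation matrix.*

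This resembles identification from single-node interventions in latent causal models (Squires, Seigal, Bhate, and Uhler (2023)), but no causal ordering is involved.

## 4 Estimation and Implementation

### 4.1 Estimation Objective Function

Let $\tau=\tau_{NT}$ be a tuning parameter. To *threshold* a matrix means to set its singular values below $\tau$ to zero. We write $\Pi_P$ for the orthogonal projector on $P$ and $\|\cdot\|$ for the operator norm.

Given estimated break dates, let $\widehat A_j$ be the thresholded average of $X_tX_t'/N$ over regime $j$, and let $\widehat r_j$ be its rank. Let $\widehat H\in\mathbb R^{N\times\widehat n}$ be an orthonormal basis for the null space of the thresholded matrix $\sum_j(I-\widehat A_j\widehat A_j^+)$. Its columns estimate $V$. Define

$$\widehat D_j=\widehat H'(\widehat A_j^+-\widehat A_0^+)\widehat H,\qquad j=1,\dots,K.$$

The estimator is $\widehat U=\widehat H\widehat P$, where $\widehat P$ minimizes

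$$\sum_{j=1}^K\|\Pi_P\widehat D_j\Pi_P\|^2+\tau^2(\widehat n-\dim P)\tag{4.1}$$

over subspaces $P\subseteq\mathbb R^{\widehat n}$. The penalty charges for each factor declared unstable, and neither term depends on how the factors are rotated.

For $K=1$, the count can also be estimated directly by

$$\widehat k=\min(\widehat r_0-\widehat n_-,\ \widehat r_1-\widehat n_+),\tag{4.2}$$

where $\widehat n_+$ and $\widehat n_-$ are the numbers of eigenvalues of $\widehat A_1-\widehat A_0$ above $\tau$ and below $-\tau$.

### 4.2 Computation

Let $D_j$ be the matrix of $g_j-g_0$ in a basis of $V$, and consider the recursion

$$P_0=\{0\},\qquad P_{i+1}=\Big\{v:\ D_Kv\in\sum_{j=1}^KD_jP_i\Big\}.\tag{4.3}$$

**Proposition 1** (a) *General case: computing $k^*$ from rational loading matrices is NP-hard when $r$ and $K$ are part of the input, even if the loading space is constant.*

(b) *Under the rank condition: if Assumption M holds and $(L_0,L_K)$ has full column rank, then $P_i=U^0$ for all $i\ge k$.*

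Part (a) parallels a result of Bei, Chen, Guan, Qiao, and Sun (2021) for alternating forms. Recursion (4.3) is a Wong sequence (Ivanyos, Karpinski, Qiao, and Santha (2015)). The idea that linear algebra can expose a large hidden subspace on which quadratic forms vanish also appears in Kipnis and Shamir (1998).

Both conditions of part (b) hold generically in the setting of Theorem 3, where $(L_0,L_K)$ consists of $2s<r+d$ free vectors. The sample version of (4.3) requires no numerical search.

**Algorithm 1 (Stable Factors by Singular Value Decompositions)**

1. *Set $\widehat P_0=\{0\}$.*
2. *For $i=0,\dots,\widehat n-1$:*

   2.1 *Threshold $(\widehat D_1\Pi_{\widehat P_i},\dots,\widehat D_K\Pi_{\widehat P_i})$ and let $\widehat Y_i$ be its column space.*

   2.2 *Threshold $(I-\Pi_{\widehat Y_i})\widehat D_K$ and let $\widehat P_{i+1}$ be its null space.*
3. *Report $\widetilde U=\widehat H\widehat P_{\widehat n}$.*

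## 5 Asymptotic Theory

Let $C_{NT}=\min(N^{1/2},T^{1/2})$ and $e=(e_1,\dots,e_T)$.

**Assumption A.** (i) $\Lambda_j=\Theta\Phi_j$, where $K$ and the matrices $\Phi_j$ are fixed and $\Theta'\Theta/N$ has a positive definite limit. (ii) The break fractions $T_j/T$ have distinct limits in $(0,1)$, and the average of $F_tF_t'$ over regime $j$ is $I_{r_j}+O_p(T^{-1/2})$. (iii) $\|e\|^2=O_p(N+T)$. □

**Assumption T.** (i) The number of breaks is known or consistently estimated, and $\widehat T_j-T_j=O_p(T/C_{NT})$. (ii) $\tau\to0$ and $C_{NT}\tau\to\infty$. □

Under Assumption A(i), admissibility is determined by the $\Phi_j$, so $k^*$ and the identification conditions do not depend on $N$. Assumption A(iii) permits weak serial and cross-sectional dependence. Assumption T(i) is much weaker than the bounded dating errors established by Baltagi, Kao, and Wang (2021) and Duan, Bai, and Han (2026) under their conditions.

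**Theorem 6** *Suppose Assumptions A and T hold and $N,T\to\infty$. Then,*

(a) *Number of stable factors: $\Pr(\dim\widehat U=k^*)\to1$. If $K=1$, also $\Pr(\widehat k=k^*)\to1$;*

(b) *Stable loadings: if $U^0$ is identified, then $\|\Pi_{\widehat U}-\Pi_{U^0}\|\to_p0$;*

(c) *Algorithm 1: if Assumption M holds and $(L_0,L_K)$ has full column rank, then $\Pr(\dim\widetilde U=k)\to1$ and $\|\Pi_{\widetilde U}-\Pi_{U^0}\|=O_p(C_{NT}^{-1})$.*

Part (a) requires no identification condition. All three statements are pointwise in the parameters and do not cover breaks that shrink with the sample size.

## 6 Conclusion

With orthonormal factors, one break gives a sharp upper bound on the number of stable factors, but it generically leaves them undetermined if the loading space is fixed. Repeated breaks can remove the ambiguity. When the number of factors is constant, most are stable, and the others change at least twice, the stable loading space is generically identified and can be estimated by linear algebra. Allowing each stable factor its own volatility path, and inference near the boundary of identification, remain open.

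# Appendix

## A Auxiliary Results

The proofs use four standard facts.

**(F1) Dimension count.** Let $\mathcal I\subseteq\mathcal M\times\mathbb R^p$ be semialgebraic. Suppose its fiber over each point of $\mathcal M$ is a linear subspace of codimension greater than $\dim\mathcal M$. Then its projection on $\mathbb R^p$ has dimension less than $p$ and is a null set. The same holds for constructible sets over $\mathbb C$. See Bochnak, Coste, and Roy (1998) and Harris (1992).

**(F2) Closed projections.** If $\mathcal M$ is a complex projective variety, the projection of a Zariski closed subset of $\mathcal M\times\mathbb C^p$ on $\mathbb C^p$ is Zariski closed (Harris (1992)). A proper Zariski closed subset of $\mathbb C^p$ meets $\mathbb R^p$ in a null set.

**(F3) Parity.** Consider a smooth real vector bundle over a compact manifold without boundary, with rank equal to the dimension of the manifold. The number of zeros has the same parity for all sections transverse to the zero section. This is the homotopy invariance of the mod 2 intersection number (Guillemin and Pollack (1974, Chapter 2)).

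**(F4) Thresholding.** Suppose the nonzero singular values of $M$ are bounded away from zero and infinity, and $\|\widehat M-M\|=O_p(C_{NT}^{-1})$. Under Assumption T(ii), the thresholded $\widehat M$ has the rank of $M$ with probability approaching one (w.p.a.1). This matrix, its Moore–Penrose inverse, and the projectors on its column and null spaces are within $O_p(C_{NT}^{-1})$ of their counterparts for $M$. This follows from Weyl's inequality and the bound $\|A^+-B^+\|\le2\|A^+\|\|B^+\|\|A-B\|$ for matrices of equal rank (Wedin (1973)).

## B Proofs of Results in Sections 2 and 3

**Proof of Lemma 1.** A vector $v\in\operatorname{col}(\Lambda_j)$ has unique coordinates $\Lambda_j^+v$ in the columns of $\Lambda_j$, and

$$g_j(u,v)=(\Lambda_j^+u)'(\Lambda_j^+v).\tag{B.1}$$

Thus $S$ is admissible if and only if its columns lie in $V$ and are orthonormal under every $g_j$. This proves necessity. For sufficiency, take a $g_0$-orthonormal basis of $U$. Such a basis is unique up to rotation. □

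By (B.1), admissibility and Assumption M are preserved when the same injective linear map is applied to all loadings.

**Proof of Theorem 1.** Write $A_0+A_1=HH'$, where $H=(h_1,\dots,h_m)$ has full column rank. Then $A_1=HMH'$ with $0\preceq M\preceq I$. Rotating $H$ to diagonalize $M$ gives

$$A_0=H\operatorname{diag}(1-\beta_i)H',\qquad A_1=H\operatorname{diag}(\beta_i)H',\qquad \beta_i\in[0,1].$$

Let $p$, $q$, and $z$ count the $\beta_i$ in $(1/2,1)$, in $(0,1/2)$, and equal to $1/2$. By Sylvester's law of inertia, $n_+$ and $n_-$ count the $\beta_i$ above and below $1/2$. Hence

$$r_0-n_-=z+p,\qquad r_1-n_+=z+q,\qquad m-n_+-n_-=z.$$

The space $V$ is spanned by the $h_i$ with $0<\beta_i<1$. In this basis $g_0-g_1$ is diagonal with entries $(1-\beta_i)^{-1}-\beta_i^{-1}$, of which $p$ are positive, $q$ negative, and $z$ zero. An admissible subspace meets the positive and the negative coordinate subspaces only at zero, so its dimension is at most $z+\min(p,q)$.

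Rescale the basis so that the nonzero entries are $\pm1$. Form $\min(p,q)$ disjoint pairs, each containing one positive and one negative basis vector. The sums of these pairs and the $z$ null vectors span an admissible subspace. This proves (a).

If $\min(p,q)\ge1$, replacing one sum by a difference gives a second subspace. If $\min(p,q)=0$, the form is semidefinite and vanishes only on its null space. This proves (b). □

**Proof of Theorem 2.** *Part (a).* We have $(P+P')^\circ=P^\circ\cap P'^\circ$ and $(P\cap P')^\circ\supseteq P^\circ+P'^\circ$. Therefore

$$f(P+P')+f(P\cap P')\ge f(P)+f(P').$$

The intersection of two maximizers is thus a maximizer, and a maximizer $U_*$ of least dimension lies in all others. Since $P\subseteq P^{\circ\circ}$, we have $f(P^\circ)\ge f(P)$. Hence $U_*^\circ$ is a maximizer, so $U_*\subseteq U_*^\circ$ and $U_*$ is admissible.

Let $U$ be admissible of dimension $k^*$. The space $U'=U_*+(U\cap U_*^\circ)$ is admissible, so

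$$k^*\ge\dim U'=\dim U_*+\dim(U\cap U_*^\circ)-\dim(U\cap U_*).$$

Because $(U\cap U_*)^\circ\supseteq U+U_*^\circ$,

$$f(U\cap U_*)\ge\dim(U\cap U_*)+k^*+\dim U_*^\circ-\dim(U\cap U_*^\circ)=f(U_*)+k^*-\dim U'.$$

Thus $U\cap U_*$ is a maximizer, which gives $U_*\subseteq U$. It follows that $U\subseteq U^\circ\subseteq U_*^\circ$.

*Part (b).* For $v\in V$, write $v=S^0a_j(v)+L_jb_j(v)$ and let $\delta_j=a_j-a_0$. The map $\delta_j$ vanishes on $U^0$, and (B.1) gives

$$(g_j-g_0)(S^0x,v)=x'\delta_j(v).\tag{B.2}$$

For a subspace $W\subseteq V$, let $\delta(W)=\sum_j\delta_j(W)$ and $\mu(W)=\dim W-\dim(W\cap U^0)$. We first show that Assumption M is equivalent to

$$\dim\delta(W)>\mu(W)\quad\text{whenever }\mu(W)\ge1.\tag{B.3}$$

Given $W$, set $Z=S^0\delta(W)\oplus L_0b_0(W)$. The identity $L_0b_0(v)=S^0\delta_j(v)+L_jb_j(v)$ shows that $Z$ is a subsystem, with $k(Z)=\dim\delta(W)$ and $s(Z)=\mu(W)$. So Assumption M implies (B.3). Conversely, a subsystem $Z$ lies in $V$ and satisfies $S^0\delta(Z)\subseteq Z\cap U^0$. Applying (B.3) to $W=Z$ gives Assumption M.

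By (B.2), $\dim(P^\circ\cap U^0)=k-\dim\delta(P)$. Since $P\subseteq P^{\circ\circ}$, we also have $\dim(P\cap U^0)\le k-\dim\delta(P^\circ)$. Hence

$$f(P)\le2k+[\mu(P)-\dim\delta(P)]+[\mu(P^\circ)-\dim\delta(P^\circ)].$$

Under (B.3), each bracket is zero if its space lies in $U^0$ and negative otherwise. Thus $f(P)\ge2k$ forces $P,P^\circ\subseteq U^0$, and then $P=U^0$. Every admissible space of dimension at least $k$ has $f\ge2k$. So $U^0$ is the only maximizer and is identified.

If (B.3) fails at $W$, then $P=U^0+W$ differs from $U^0$ and

$$f(P)\ge k+\mu(W)+k-\dim\delta(W)\ge2k.$$

If $U^0$ were the only maximizer, we would have $(U^0)^\circ=U^0$ and $\max f=2k$. Then $P$ would be a second maximizer, a contradiction. □

**Proof of Corollary 1.** The space $V$ is a subsystem, so Assumption M gives $\dim V<2k$. The subspaces $\operatorname{col}(S)$ and $U^0$ of $V$ therefore share a nonzero vector. We have $g_j=g_0/\tilde c_j^2$ on the first and $g_j=g_0/c_j^2$ on the second, so $\tilde c_j=c_j$. Now apply Theorem 2(b) to the matrices $\Lambda_j/c_j$, which have the same subsystems. □

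**Proof of Theorem 3.** Take $\mathcal E=\mathbb R^{r+d}$ and $S^0=(I_k,0)'$. Generically, each $\Lambda_j$ has full column rank. Suppose Assumption M fails at a subsystem $Z$, and let $\mu=s(Z)$, so that $1\le\mu\le s<k$. Enlarge $Z\cap U^0$ to a $\mu$-dimensional space $S^0Y$, and write $Z\cap\operatorname{col}(L_j)=L_jW_j$. Then $Y\subseteq\mathbb R^k$ and $W_j\subseteq\mathbb R^s$ all have dimension $\mu$, and

$$\dim\Big(S^0Y+\sum_jL_jW_j\Big)\le2\mu.\tag{B.4}$$

Fix $\mu$ and allow complex parameters and subspaces. Condition (B.4) is Zariski closed, and Grassmannians are projective. By (F2), it suffices to find one complex parameter value at which (B.4) has no solution.

Let $L_j$ have row blocks $C_j$, $I_s$, and $0$, with $C_0=0$. The increment $\Gamma_j=C_j-C_{j-1}$ has free columns for the factors that change at break $j$, and zero columns otherwise. Each space $S^0Y+L_jW_j$ has dimension $2\mu$, so (B.4) forces these spaces to coincide. Projecting on the second block shows that all $W_j$ equal a common $W$. Taking differences then gives

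$$\Gamma_jW\subseteq Y,\qquad j=1,\dots,K.\tag{B.5}$$

Let $\rho_j$ be the dimension of the projection of $W$ on the coordinates that change at break $j$. For given $(Y,W)$, (B.5) imposes $(k-\mu)\sum_j\rho_j$ independent linear restrictions on the increments. Choose $\mu$ coordinates on which $W$ projects bijectively. Each changes at least twice, so $\sum_j\rho_j\ge2\mu$.

The pairs $(Y,W)$ form a variety of dimension

$$\mu(k-\mu)+\mu(s-\mu)<2\mu(k-\mu).$$

By (F1), there are increments for which (B.5) has no solution. Taking the union over $\mu$ of the exceptional null sets completes the proof. □

**Proof of Theorem 4.** There are four steps.

*Step 1. Reduction to generic quadratic forms.* Use the coordinates of the previous proof. Draw all entries of the $L_j$ as independent standard normals, which leaves the null sets unchanged. Write the row blocks of $L_j$ as $C_j\in\mathbb R^{k\times s}$ and $O_jR_j\in\mathbb R^{(s+d)\times s}$, where the second is a polar decomposition. Then $C_j$, $O_j$, and $R_j$ are independent, $O_j$ is a uniformly distributed orthonormal frame, and $R_j^2$ has a Wishart density.

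The $K+1$ spaces $\operatorname{col}(O_j)$ are independent and have codimension $d$ in $\mathbb R^{s+d}$. Hence, almost surely,

$$\dim V=k+\sigma,\qquad\sigma=\max(s-Kd,0).$$

In the basis of $\operatorname{col}(\Lambda_j)$ formed by $S^0$ and $O_j$, the form $g_j$ has matrix

$$\begin{pmatrix}I_k&G_j\\G_j'&G_j'G_j+R_j^{-2}\end{pmatrix},\qquad G_j=-C_jR_j^{-1}.$$

Its free blocks are a diffeomorphic image of $(C_j,R_j^2)$ and so have a density. Restriction to $V$ is an affine surjection and preserves this property. Conditional on the $O_j$, the differences $D_j=(g_j-g_0)|_V$ therefore have a joint density on the space of $K$-tuples of symmetric matrices

$$D_j=\begin{pmatrix}0&B_j\\B_j'&E_j\end{pmatrix},\qquad B_j\in\mathbb R^{k\times\sigma}.\tag{B.6}$$

It suffices to treat almost every such tuple. If $\sigma=0$, then $V=U^0$ is identified and (3.1) holds. Assume $\sigma\ge1$ from now on. Condition (3.1) then says that $K\ge2$ and $2\sigma<K(k+1)$.

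*Step 2. One break.* Fix $x\in V\setminus U^0$. For $u\in U^0$,

$$D_1(u+tx,u+tx)=t\,[\,2D_1(u,x)+tD_1(x,x)\,].$$

For almost every $D_1$, the functional $D_1(\cdot,x)$ is nonzero on $U^0$. The bracket then vanishes on a $k$-dimensional subspace of $U^0+\mathbb Rx$ other than $U^0$. So $U^0$ is not identified.

*Step 3. Sufficiency.* Let $K\ge2$ and $2\sigma<K(k+1)$. Consider the $k$-dimensional subspaces $U$ with $\dim(U\cap U^0)=k-\mu$, where $1\le\mu\le k$. Choosing first $U\cap U^0$ and then $U$ shows that they form a set of dimension at most $\mu(k-\mu)+\mu\sigma$.

In a basis adapted to both $U$ and $U^0$, vanishing on $U\times U$ sets

$$\binom{k+1}2-\binom{k-\mu+1}2=\frac{\mu(2k-\mu+1)}2$$

further entries of each $D_j$ to zero. Moreover,

$$\frac{K(2k-\mu+1)}2=\frac{K(k+1)}2+\frac{K(k-\mu)}2>\sigma+(k-\mu).$$

By (F1), almost every tuple has no such admissible $U$. Thus $U^0$ is identified.

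*Step 4. Necessity.* Let $K\ge2$ and $2\sigma\ge K(k+1)$. Subspaces near $U^0$ are graphs of matrices $Y\in\mathbb R^{\sigma\times k}$. Such a graph is admissible if and only if

$$B_jY+Y'B_j'+Y'E_jY=0,\qquad j=1,\dots,K.\tag{B.7}$$

The derivative of this system at $Y=0$ fails to be surjective exactly when $\sum_jM_jB_j=0$ for some symmetric $k\times k$ matrices $M_j$, not all zero.

Let $\mu$ be the rank of $(M_1,\dots,M_K)$. Every $M_j$ is a symmetric matrix supported on the $\mu$-dimensional column space of this array. The tuples of rank $\mu$ and unit norm therefore form a set of dimension at most

$$\mu(k-\mu)+\frac{K\mu(\mu+1)}2-1\le\frac{\mu K(k+1)}2-1<\mu\sigma.$$

Each tuple imposes $\mu\sigma$ independent linear restrictions on the $B_j$. By (F1), the derivative is surjective almost everywhere.

If $2\sigma>K(k+1)$, the implicit function theorem gives a manifold of solutions to (B.7) of dimension $k\sigma-Kk(k+1)/2>0$.

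If $2\sigma=K(k+1)$, the derivative is invertible and $U^0$ is isolated. Consider the vector bundle over the Grassmannian of $k$-dimensional subspaces of $V$ whose fiber at $U$ consists of $K$-tuples of symmetric forms on $U$. Its rank equals $k\sigma$, the dimension of the base. The map $U\mapsto(D_j|_U)_j$ is a section with a transverse zero at $U^0$. If this were its only zero, the section would be transverse with an odd number of zeros. But restricting $K$ copies of a positive definite form gives a section with no zeros. This contradicts (F3), so a second admissible subspace of dimension $k$ exists. □

**Proof of Theorem 5.** Draw the free vectors as independent standard normals. At break $j$, let $U_j$ be the span of the $r-1$ unchanged true columns. Let $U_j'$ be its counterpart in the rotated structure. Both are admissible for regimes $j-1$ and $j$. We first show that $U_j'=U_j$ almost surely.

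If $d\ge1$, the two loading spaces almost surely intersect exactly in $U_j$, and the claim follows.

Let $d=0$ and fix $1\le j\le K-1$. Condition on $\Lambda_j$ and use its columns as coordinates. Replacing column $\ell$ by a vector $y$ with $y_\ell\ne0$ changes the form $\|x\|^2$ to

$$\sum_{i\ne\ell}\Big(x_i-\frac{y_ix_\ell}{y_\ell}\Big)^2+\frac{x_\ell^2}{y_\ell^2}=\|x\|^2+x_\ell\,\beta'x,$$

where $\beta_i=-2y_i/y_\ell$ for $i\ne\ell$ and $\beta_\ell=y_\ell^{-2}+\sum_{i\ne\ell}\beta_i^2/4-1$. An admissible hyperplane therefore has either the true normal, which is the $\ell$-th coordinate vector, or the normal $\beta$. The map $y\mapsto\beta$ is a local diffeomorphism, so $\beta$ has a density if $y$ does.

The vector that leaves at break $j$ and the one that enters at break $j+1$ are conditionally independent and have densities. The same is true of their two $\beta$ vectors. The normals of $U_j'$ and $U_{j+1}'$ are columns of $Q_j$, so they are parallel or orthogonal. Almost surely this is impossible if either is a $\beta$ vector. Thus $U_j'=U_j$ and $U_{j+1}'=U_{j+1}$. Since $K\ge2$, this covers every break.

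The outgoing and incoming vectors at break $j$ are the unit normals to $U_j$ under $g_{j-1}$ and $g_j$. Up to sign, the two structures therefore lose the same column and gain the same column at every break. Consequently, the set of true columns missing from the rotated structure is the same in all regimes. Such columns belong to factors that never change, which proves (a). If $r-1$ columns agree up to sign, $A_j$ determines the last one up to sign. This proves (b). □

## C Proofs of Results in Sections 4 and 5

**Proof of Proposition 1.** *Part (a).* Take a graph on vertices $1,\dots,r$, and let $\iota_u$ be the $u$-th coordinate vector. Set $\Lambda_0=I_r$. For the $j$-th edge $\{u,v\}$, let $\Lambda_j^{-1}$ be the identity with column $v$ replaced by $(3\iota_u+4\iota_v)/5$. Then

$$(g_j-g_0)(x,x)=\tfrac65\,x_ux_v.$$

This vanishes on a subspace if and only if $x_u$ or $x_v$ vanishes identically there. Hence a subspace is admissible exactly when the coordinates that do not vanish on it form an independent set of the graph. So $k^*$ is the size of a largest independent set, which is NP-hard to compute (Karp (1972)).

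*Part (b).* The recursion does not depend on the basis of $V$. Choose one that begins with $S^0$, and let $\sigma=\dim V-k$. Then $D_j$ has the form (B.6), and $B_j$ represents $\delta_j$ by (B.2). If $\delta_K(v)=0$, then $L_0b_0(v)=L_Kb_K(v)$. Both sides vanish by the full-rank condition, so $v\in U^0$. Thus $B_K$ is injective and $B_K'$ is surjective.

Write $\mathcal DP=\sum_jD_jP$. If $P_i\subseteq U^0$, then $\mathcal DP_i\subseteq\{0\}\times\mathbb R^\sigma$. The condition $D_K(x',y')'\in\mathcal DP_i$ then forces $B_Ky=0$, and hence $y=0$. Therefore

$$P_{i+1}\subseteq U^0,\qquad\dim P_{i+1}=k-\sigma+\dim\mathcal DP_i.$$

The sequence is increasing by induction, so it reaches a fixed point $P$ within $k$ steps. Since $\dim P^\circ=k+\sigma-\dim\mathcal DP$, we obtain $f(P)=2k$. The proof of Theorem 2(b) gives $P=U^0$. □

**Proof of Theorem 6.** Let $\epsilon=C_{NT}^{-1}$.

*Step 1. Reduced form.* The $N\times T$ matrix of common components has norm $O_p(\sqrt{NT})$. By Assumption A(iii), the terms involving $e_t$ contribute $O_p(\epsilon)$ to the average of $X_tX_t'/N$ over any estimated regime.

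For each fixed $c$, Markov's inequality gives

$$T^{-1}\sum_{|t-T_j|\le cT\epsilon}\|F_t\|^2=O_p(\epsilon).$$

By Assumption T(i), misdated observations thus also contribute $O_p(\epsilon)$. Assumption A(ii) and (F4) now give $\widehat r_j=r_j$ w.p.a.1 and

$$\|\widehat A_j-A_j/N\|+\|\widehat A_j^+-NA_j^+\|=O_p(\epsilon).\tag{C.1}$$

By Assumption A(i), the nonzero eigenvalues of $(A_1-A_0)/N$ are bounded away from zero. Weyl's inequality and Theorem 1 then prove the claim about $\widehat k$.

*Step 2. Coordinates.* The matrix $\sum_j(I-A_jA_j^+)$ has null space $V$ and acts as $(K+1)I$ on the orthogonal complement of $\operatorname{col}(\Theta)$. In the basis $\Theta(\Theta'\Theta)^{-1/2}$, its restriction to $\operatorname{col}(\Theta)$ is a continuous function of $\Theta'\Theta/N$ with constant rank. Its nonzero eigenvalues are therefore bounded away from zero. By (F4), $\widehat n=n:=\dim V$ w.p.a.1 and $\|\widehat H\widehat H'-\Pi_V\|=O_p(\epsilon)$.

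Let $J$ be a fixed basis of $\bigcap_j\operatorname{col}(\Phi_j)$, and set $H=\Theta J/\sqrt N$. By (B.1), the matrices $D_j=NH'(A_j^+-A_0^+)H$ do not depend on $N$. With $R=H^+\widehat H$, we have

$$\widehat H=HR+O_p(\epsilon),\qquad\widehat D_j=R'D_jR+O_p(\epsilon).\tag{C.2}$$

The singular values of $H$ are bounded away from zero and infinity. Hence $R$ lies w.p.a.1 in a fixed compact set $\mathcal R$ of invertible matrices.

*Step 3. Parts (a) and (b).* Define

$$q(R,P)=\Big(\sum_j\|\Pi_PR'D_jR\Pi_P\|^2\Big)^{1/2}.$$

This function is continuous, and it vanishes exactly when $HRP$ is admissible. By (C.2), its sample counterpart differs from it by $O_p(\epsilon)$, uniformly in $P$.

Take $P$ such that $HRP$ is admissible of dimension $k^*$. There, criterion (4.1) equals $\tau^2(n-k^*)+O_p(\epsilon^2)$. Subspaces of smaller dimension incur an additional penalty of at least $\tau^2$, which dominates $\epsilon^2$. For subspaces of larger dimension, $q$ is bounded away from zero by compactness. Thus $\dim\widehat P=k^*$ w.p.a.1 and $q(R,\widehat P)=O_p(\epsilon)$.

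If $U^0$ is identified, it is the only admissible space of this dimension. Compactness then implies that $R\widehat P$ converges in probability to the coordinates of $U^0$. Together with (C.2), this proves (b).

*Step 4. Part (c).* With inputs $R'D_jR$, recursion (4.3) has iterates $R^{-1}P_i$. The population matrices in Steps 2.1 and 2.2 of Algorithm 1 are continuous in $R$, and their ranks do not depend on $R$. Their nonzero singular values are therefore bounded away from zero and infinity on $\mathcal R$.

Applying (F4) at each of the finitely many steps shows that $\widehat P_i$ has the dimension of $P_i$ w.p.a.1 and that

$$\|\Pi_{\widehat P_i}-\Pi_{R^{-1}P_i}\|=O_p(\epsilon).$$

By Proposition 1(b), $HP_n=U^0$. The result follows from (C.2). □
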